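# ON THE EXTENSION COMPLEXITY OF SWITCHING PATHS POLYHEDRA

Claude

*Autonomous unpublished manuscript*

Hoffman's max flow-min cut theorem holds for every family of paths closed under switching. We construct explicit families of this kind on $n$ elements in which a shortest path is found in $O(n^2)$ steps, but which have no small linear program. Any linear relaxation, extra variables allowed, that approximates the minimum cut or the shortest path within a factor $\rho$ for all nonnegative weights has at least $2^{cn/(\rho\log n)}-1$ inequalities, where $c>0$ is a constant. In contrast, the polyhedra of Gröflin's modular switching families with submodular right-hand sides always have extended formulations of size $O(n^2)$.

## 1. Introduction

Let $\mathcal P$ be the family of source-sink paths of a digraph with edge set $U$. The polyhedron

$$\{x\in\mathbf R^U:\ x\ge 0,\ x(P)\ge 1,\ P\in\mathcal P\} \tag{1.1}$$

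has two well-known properties. Its system is totally dual integral (tdi), and node potentials exhibit it as the projection of a polyhedron with few facets. Hoffman [10] found that the first property requires only that two intersecting paths can be *switched*. Families satisfying his axiom are now called *abstract networks*. Gröflin [9] extended the axiom to $0,\pm1$-vectors and obtained two classes of box tdi systems: a submodular class containing Hoffman's, and a modular class containing the systems for antichains and path-closed sets.

Much of network flow theory carries over to abstract networks, including polynomial algorithms, with suitable oracles, for maximum flows [14], weighted flows [12] and shortest paths [13]. It is therefore natural to ask whether the potentials carry over too, that is, whether switching paths polyhedra become ordinary network polyhedra once auxiliary variables are admitted. The question also bears on the problem closing [9], which asks for a frame common to these polyhedra and to the coflow polyhedra [6], since the latter are given by potentials (see also [7]). Kappmeier, Matuschke and Peis [11] gave a small abstract network that is not the path family of a digraph, but a single example cannot exclude such a representation.

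We answer the question for both classes. For the modular class, potentials in an acyclic digraph with at most $2|U|+2$ nodes always suffice. For Hoffman's class, no linear program of polynomial size suffices, even if the right-hand side is 1 and an error factor of $|U|^{1-\delta}$ is tolerated, for a fixed $\delta>0$.

Exponential lower bounds for extended formulations are known for the matching polytope [16] and, by counting, for matroids [15]. Explicit matroids with a nearly exponential bound appear in [18]. The trade-off between size and error obtained here is, up to the logarithm, the one proved by Braverman and Moitra [5] for the clique problem. To our knowledge, no superpolynomial bound was known for a clutter with the max flow-min cut property.

The work closest to our proof is that of Göös, Jain and Watson [8]. From it we take the use of Tseitin's parity constraints, and the idea of comparing inputs with few violated nodes by flipping paths. Their theorem concerns a different matrix. To satisfy the switching axiom we express parity as a winding number, and this calls for a separate lower bound.

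Section 2 gives the definitions and the two theorems. Section 3 contains the construction and two applications. Section 4 proves two lemmata on nonnegative factorizations, and Section 5 proves the theorems.

## 2. Switching families and extended formulations

Throughout, $U$ is a set of $n$ elements, and sets are identified with their incidence vectors.

**Definition 2.1.** [10] An *abstract network* is a family $\mathcal P$ of nonempty, linearly ordered subsets of $U$, called *paths*, such that for all $P,P'\in\mathcal P$ and $j\in P\cap P'$, the set
$$\{i\in P: i\le_P j\}\cup\{i\in P': i\ge_{P'} j\}$$
contains a path. A *cut* is a set meeting every path. The *cut polyhedron* is (1.1), and the *path polyhedron* is $\operatorname{conv}\mathcal P+\mathbf R^U_+$.

For every abstract network, the system in (1.1) is tdi [10], and it remains so when bounds on the variables are added [9, Theorem 2.8]. In particular, the minimal paths form a clutter with the max flow-min cut property.

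**Definition 2.2.** The *extension complexity* $\operatorname{xc}(Q)$ of a polyhedron $Q$ is the least $k$ such that $Q$ is an affine image of a polyhedron defined by $k$ inequalities and any number of equations. If $Q$ is a cut or path polyhedron and $\rho\ge1$, a *$\rho$-relaxation* of $Q$ is a polyhedron $Q'$ with $Q\subseteq Q'\subseteq\rho^{-1}Q$.

Minimizing a nonnegative objective over $Q'$ thus gives its minimum over $Q$ up to a factor $\rho$. Our main result is the following.

**Theorem 2.3.** *There are a constant $c>0$ and, for every $d\ge3$, an explicit abstract network $\mathcal P_d$ on $n=\Theta(2^d)$ elements, with all paths ordered by one linear order of $U$, such that:*

a) *For nonnegative weights, a minimum weight path can be found with $O(n^2)$ arithmetic operations and comparisons.*

b) *For every $\rho\ge1$, every $\rho$-relaxation $Q'$ of the cut polyhedron or of the path polyhedron satisfies*
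$$\operatorname{xc}(Q')\ge 2^{cn/(\rho\log n)}-1 .$$

By a) and the ellipsoid method, one can optimize over both polyhedra in polynomial time. By b), a relaxation of polynomial size must have $\rho=\Omega(n/\log^2 n)$.

We turn to the modular class. Let $f(a)\in\{0,\pm1\}^U$, $a\in A$, be a finite nonempty family, with a linear order given on each support $sf(a)$. For $j\in sf(a)$, let $[aj]$ and $[ja]$ be the parts of $sf(a)$ up to $j$ and from $j$ on, both including $j$.

**Definition 2.4.** [9] The family is a *modular switching family* if for all $a,b\in A$ and $j\in sf(a)\cap sf(b)$ there are $ajb,\ bja\in A$ such that

$$sf(ajb)\cap sf(a)\cap sf(b)\subseteq[aj]\cup[jb], \tag{2.1}$$

$$f_i(ajb)\in\{0,f_i(a)\}\ \text{ for } i\in[bj],\qquad f_i(ajb)\in\{0,f_i(b)\}\ \text{ for } i\in[ja], \tag{2.2}$$

the same two conditions hold with $a$ and $b$ interchanged, and

$$sf(ajb)\cap sf(bja)\subseteq sf(a)\cap sf(b),\qquad f(ajb)+f(bja)=f(a)+f(b). \tag{2.3}$$

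A function $r:A\to\mathbf R$ is *submodular* if always $r(ajb)+r(bja)\le r(a)+r(b)$.

**Theorem 2.5.** *Let $f(a)$, $a\in A$, be a modular switching family and let $r$ be submodular. There is an acyclic digraph with arc lengths, whose nodes are a source, a sink and signed elements of $U$, with the following properties. The signed incidence vectors of its source-sink paths are exactly the vectors $f(a)$, and the length of a path is the least $r(a)$ belonging to its vector. Consequently, for all bounds $l,u$,*
$$\operatorname{xc}\{x:\ l\le x\le u,\ f(a)x\le r(a),\ a\in A\}=O(n^2).$$

## 3. Examples and applications

**3.1.** We begin with a general construction. Partition $U$ into nonempty *layers*, ordered as
$$L_1,\dots,L_k,\ R_1,\dots,R_l,$$
and order $U$ accordingly. The $L_i$ are the *left* layers and the $R_j$ the *right* layers. Declare some pairs, each consisting of a left and a right element, to be *conflicts*. A *transversal* $(x,y)$ consists of elements $x_i\in L_i$ and $y_j\in R_j$, one from each layer.

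Call a set $K$ of conflict-free transversals *closed* if it contains every conflict-free transversal that shares its left half $x$ or its right half $y$ with a member of $K$. The members of $K$ are the *long paths*. A *short path* is a set
$$\{x_1,\dots,x_i,\ y_j,\dots,y_l\},$$
with one element from each indicated layer, in which $x_i,y_j$ is a conflict. A transversal contains a short path if and only if it contains a conflict.

**Lemma 3.1.** *If $K$ is closed, the long and short paths form an abstract network. For nonnegative weights, a minimum weight path is found with $O(n^2)$ operations and one test of membership in $K$.*

**Proof.** Let $P,P'$ share a left element, and let $X$ consist of $P$ up to this element and of $P'$ from it on. If $P'$ is short, then $X$ is short, with the same conflict $x_i,y_j$. If $P'$ is long, then $X$ is a transversal with the same right half, so it belongs to $K$ or contains a short path. For a common right element, argue in the same way with $P$ and the left half.

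Let $(x^*,y^*)$ consist of a cheapest element from each layer. Completing each conflict by these elements yields a cheapest short path, if there is any. If $(x^*,y^*)\in K$, it is a cheapest long path. Otherwise, for every $(x,y)\in K$, closedness forces a conflict in $(x^*,y)$ or in $(x^*,y^*)$. Some short path then costs no more than $(x,y)$. ∎

The example in [11] rests on the same effect: the switches of a long path are absorbed by shorter paths.

**3.2.** We now define $\mathcal P_d$. Let $G=(V,E)$ be the de Bruijn digraph, with $V=\{0,1\}^d$ and $E=\{0,1\}^{d+1}$. An arc leads from its first $d$ letters to its last $d$ letters, so every node has two entering and two leaving arcs. For a vector $c$ on $E$, let $(\partial c)_v$ be its sum over the arcs leaving $v$ minus its sum over the arcs entering $v$. Then
$$\sum_{v\in V}(\partial c)_v=0. \tag{3.1}$$

Put $q=300$ and $h=150$. For $\lambda\in\mathbf Z_q$, let $\langle\lambda\rangle$ be its representative in $(-h,h]$, and put $|\lambda|=|\langle\lambda\rangle|$. Let $N(v)\subseteq V\cup E$ consist of $v$ and the arcs incident with $v$.

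- For each $v\in V$ there is a left layer. Its elements are the pairs $(v,x)$ with $x\in\mathbf Z_q^{N(v)}$ and $2x_v=(\partial x)_v$.
- For each $k\in V\cup E$ there is a right layer $\{k\}\times\mathbf Z_q$. A right half is therefore a vector $y=(s,c)\in\mathbf Z_q^V\times\mathbf Z_q^E$.
- The elements $(v,x)$ and $(k,\lambda)$ are in conflict if $k\in N(v)$ and $|x_k-\lambda|>12$.

On each side the layers are ordered arbitrarily. They have bounded size, so $n=\Theta(2^d)$. For $y=(s,c)$ define
$$\omega(y)=2\sum_v\langle s_v\rangle-\sum_v\langle 2s_v-(\partial c)_v\rangle \pmod{2q}.$$
Let $K$ be the set of conflict-free transversals $(x,y)$ with $\omega(y)=0$.

**Lemma 3.2.** *If $(x,y)$ and $(x,y')$ are conflict-free, then $\omega(y)=\omega(y')$. Hence $K$ is closed.*

**Proof.** Write $y=(s,c)$ and $y'=(s',c')$. Put $\eta_v=\langle2s_v-(\partial c)_v\rangle$, and define $\eta'_v$ likewise. Comparison with the element of $x$ in the layer of $v$ gives $|\eta_v|,|\eta'_v|\le6\cdot12=72$. The integer vectors $\sigma=\langle s'-s\rangle$ and $\gamma=\langle c'-c\rangle$ have components of absolute value at most 24. The integer
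$$\eta'_v-\eta_v-2\sigma_v+(\partial\gamma)_v$$
is thus a multiple of $q$ of absolute value at most 288, and so it vanishes. By (3.1), $\sum_v(\eta'_v-\eta_v)=2\sum_v\sigma_v$. Since $2\langle s'_v\rangle\equiv2\langle s_v\rangle+2\sigma_v \pmod{2q}$, the claim follows. ∎

Let $\mathcal P_d$ be the resulting abstract network. Lemma 3.1 gives part a) of Theorem 2.3.

For part b) we need some particular paths and cuts. Fix a node $o$, with unit vector $\mathbf 1_o$. For $a,b\in\mathbf Z_q^E$ put
$$y(a)=(\partial a,\ 2a),\qquad y^*(b)=(\partial b+h\mathbf 1_o,\ 2b).$$
Both vectors satisfy $2s=\partial c$, and (3.1) gives $\omega(y(a))=0$ and $\omega(y^*(b))=q$.

Let $P(a)$ be the long path formed by $y(a)$ and its restrictions to the sets $N(v)$. Let $C(b)$ be the set of all elements, left or right, having a coordinate that differs by more than 6 from the corresponding coordinate of $y^*(b)$. Finally, for $t\subseteq E$, put
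$$T(t)=\{v\in V:\ (\partial t+\mathbf 1_o)_v\text{ is odd}\}.$$
As $G$ is connected, the sets $T(t)$ are exactly the subsets of $V$ of odd size.

**Lemma 3.3.** *Every $C(b)$ is a cut. If $a-b-ht\in\{-1,0,1,2\}^E$, then*
$$|P(a)\cap C(b)|=2|T(t)|.$$

**Proof.** There is no conflict outside $C(b)$, so $C(b)$ meets all short paths. If a transversal $(x,y)$ avoids $C(b)$, then so does $(x,y^*(b))$. Lemma 3.2 then gives $\omega(y)=q$, so $(x,y)\notin K$.

Put $\zeta=a-b-ht$. Then
$$y(a)-y^*(b)=\bigl(\partial\zeta+h(\partial t+\mathbf 1_o),\ 2\zeta\bigr),$$
where $|(\partial\zeta)_v|\le6$ and $|2\zeta_e|\le4$. The coordinates differing by more than 6 are therefore the nodes of $T(t)$. Each node is a coordinate of exactly one left and one right element of $P(a)$, and no element has two nodes as coordinates. ∎

**3.3.** Theorem 2.3 excludes small reductions of abstract flows to ordinary flows. For capacities $w\in\mathbf R^U_+$, let $\Phi(w)$ be the maximum flow value in $\mathcal P_d$, that is, the minimum of $wx$ over (1.1).

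**Corollary 3.4.** *Let $D$ be a digraph with a source, a sink and $m$ arcs, and let $L$ be a nonnegative matrix. Suppose that for all $w\ge0$ the maximum flow value in $D$ under the capacities $Lw$ lies between $\Phi(w)/\rho$ and $\Phi(w)$. Then $2m+n+2\ge2^{cn/(\rho\log n)}$.*

**Proof.** Let $Y$ be the cut polyhedron of $D$. Potentials give $\operatorname{xc}(Y)\le2m+1$. The flow value in $D$ is the minimum of $wx$ over $Q'=L^{\mathsf T}Y+\mathbf R^U_+$. Both $Q'$ and (1.1) are closed upwards, so the hypothesis says that $Q'$ is a $\rho$-relaxation of (1.1). Moreover $\operatorname{xc}(Q')\le2m+n+1$. ∎

**3.4.** If explicitness and approximation are given up, the construction in 3.1 also yields a bound for semidefinite programs.

**Proposition 3.5.** *For $n$ divisible by 4, abstract networks on $n$ elements have at least $2^{2^{n/4}}$ different cut polyhedra. Some of these are affine images of a spectrahedron only if its matrix inequality has size $2^{\Omega(n)}$.*

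**Proof.** Take $n/4$ left and $n/4$ right layers, each a copy of $\{0,1\}$. Let unequal values in $L_i$ and $R_i$ be in conflict. The conflict-free transversals are the pairs $(x,x)$, so every set $K$ of them is closed. The complement of $(x,x)$ is a cut if and only if $(x,x)\notin K$. Intersecting the cut polyhedra with the unit cube therefore gives $2^{2^{n/4}}$ different polytopes, which are $0,1$-polytopes by [9].

By [1, Theorem 1], applied with radius $\sqrt n$ and Hausdorff distance $1/\sqrt n$, among any $m\ge2$ such polytopes of positive dimension there is one requiring size at least
$$\left(\frac{\log_2 m}{8n\,(1+\log_2(2n)+\log_2\log_2 m)}\right)^{1/4}.$$
The cube accounts for at most $n$ of this size. ∎

## 4. Factorizations and shifts

In this section, $0<\varepsilon\le\frac12$, and $\alpha_i^0,\beta_i^0$, $i=1,\dots,M$, are nonnegative functions on $\mathbf Z_q^E$ such that

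$$\sum_i\alpha^0_i(a)\beta^0_i(b)=|T(t)|-\varepsilon\quad\text{whenever } t\subseteq E,\ a-b-ht\in\{-1,0,1,2\}^E. \tag{4.1}$$

All constants implied by $O(\cdot)$ are absolute. With $\xi$ uniform in $\{0,1\}^E$, put
$$\alpha_i(a)=\mathbf E\,\alpha^0_i(a+\xi),\qquad\beta_i(b)=\mathbf E\,\beta^0_i(b+\xi),\qquad p_i(a,b)=\alpha_i(a)\beta_i(b).$$
Let $\varphi(a,b)\in\mathbf R^M$ have the components $\sqrt{p_i(a,b)}$.

Fix $t$ with $|T(t)|\le5$, and put
$$\mu=|T(t)|-\varepsilon,\qquad\Omega_t=\{(a,b):\ a-b-ht\in\{0,1\}^E\}.$$
Then $\sum_ip_i=\mu$ on $\Omega_t$. The set $\Omega_t$ is a product, over $e\in E$, of sets of $2q$ pairs $(a_e,b_e)$. Given $b_e$ there are two admissible values of $a_e$, and we let $\sigma_e$ be the involution of $\Omega_t$ exchanging them. Similarly, $\tau_e$ exchanges the two values of $b_e$ admissible with $a_e$.

Applying $\sigma_e$ and then $\tau_e$ adds 1 to both $a_e$ and $b_e$ if $a_e-b_e-ht_e=0$, and subtracts 1 from both otherwise. The two involutions therefore arrange the $2q$ pairs in a single cycle. Below, $z=(a,b)$ is uniform in $\Omega_t$.

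**Lemma 4.1.** *There is a vector $w_t\in\mathbf R^E_+$ with $w_t(E)=O(\ln M)$ such that*
$$\mathbf E\,\|\varphi(gz)-\varphi(z)\|^2\le w_t(S)$$
*for every $S\subseteq E$ and every permutation $g$ of $\Omega_t$ that changes only coordinates in $S$.*

**Proof.** i) Fix $z$. Draw $\xi$ uniformly, and then draw an index $\iota$ equal to $i$ with probability $\alpha^0_i(a+\xi)\beta_i(b)/\mu$. By (4.1) these probabilities add up to 1. Let $\pi_z=(p_i(z)/\mu)_i$ be the law of $\iota$, and let $\pi_z^{e,k}$ be its law given $\xi_e=k$.

Since the $\xi_e$ are independent, mutual information satisfies
$$\sum_eI(\xi_e;\iota)\le I(\xi;\iota)\le\ln M.$$
Now $I(\xi_e;\iota)$ is the average over $k=0,1$ of the relative entropy of $\pi^{e,k}_z$ with respect to $\pi_z$. Relative entropy is at least the squared Euclidean distance between the componentwise square roots. Hence
$$D_e(z)=\sum_{k=0,1}\Bigl\|\sqrt{\pi_z^{e,k}}-\sqrt{\pi_z}\Bigr\|^2\quad\text{satisfies}\quad\sum_eD_e(z)\le2\ln M.$$

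As $\sigma_e$ changes $a_e$ by $\pm1$, one of the laws $\pi^{e,k}_z$ equals one of the laws $\pi^{e,k'}_{\sigma_ez}$. Consequently
$$\|\varphi(\sigma_ez)-\varphi(z)\|^2\le2\mu\bigl(D_e(z)+D_e(\sigma_ez)\bigr).$$
Average over $z$, and argue symmetrically for $\tau_e$. It follows that the numbers
$$\theta_e=\mathbf E\|\varphi(\sigma_ez)-\varphi(z)\|^2+\mathbf E\|\varphi(\tau_ez)-\varphi(z)\|^2$$
have sum at most $16\mu\ln M$.

ii) Let $\operatorname{Var}_S$ be the expected squared distance of $\varphi(z)$ from its conditional mean given the coordinates outside $S$. Two points of a cycle of length $2q$ are at most $q$ steps apart, so the Cauchy–Schwarz inequality gives $\operatorname{Var}_{\{e\}}\le q^2\theta_e/2$. The Efron–Stein inequality [3, Theorem 3.1], applied to each component of $\varphi$, gives $\operatorname{Var}_S\le\sum_{e\in S}\operatorname{Var}_{\{e\}}$.

The points $z$ and $gz$ are both uniform and agree outside $S$. Therefore $\mathbf E\|\varphi(gz)-\varphi(z)\|^2\le4\operatorname{Var}_S$, and we may take $w_t(e)=2q^2\theta_e$. ∎

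Adding $hS$ to $a$ alone leads from $\Omega_t$ to $\Omega_{t\triangle S}$. The next lemma weighs, at the new point, those terms that were already of comparable size at the old one. We reach the shift by small alternating steps, an idea used for the $\ell_\infty$ problem in [2].

**Lemma 4.2.** *For $S\subseteq E$ and $\lambda\in\{\frac12,\frac1{16}\}$,*
$$\mathbf E\sum\bigl\{p_i(a+hS,b):\ i\text{ with }p_i(a,b)\ge\lambda\,p_i(a+hS,b)\bigr\}=\mu+O(w_t(S)).$$

**Proof.** Starting from $z_0=z$, apply $\prod_{e\in S}\sigma_e$ and $\prod_{e\in S}\tau_e$ alternately, obtaining $z_1,\dots,z_q$. Since $h=-h$ in $\mathbf Z_q$, we have $z_q=(a+hS,b+hS)$. Put
$$\eta_i=\max_{k\le q}\bigl(\sqrt{p_i(z_k)}-\sqrt{p_i(z)}\bigr)^2.$$
By Lemma 4.1, $\mathbf E\sum_i\eta_i\le q\,w_t(S)$.

Fix $i$ and $z$, and write
$$p=p_i(z),\quad p'=p_i(z_q),\quad u=p_i(a+hS,b),\quad u'=p_i(a,b+hS).$$
Then $pp'=uu'$. With brackets denoting indicators, we claim that
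$$u\,[p\ge\lambda u]+u'\,[p'\ge\lambda u']-p-p'=O(\eta_i). \tag{4.2}$$

Let $\delta_0>0$ be a small absolute constant. If $\delta_0^2p\le\eta_i$, then $p$ and $p'$ are $O(\eta_i)$. The first two terms of (4.2) are at most $p/\lambda$ and $p'/\lambda$, so (4.2) holds.

Otherwise put $\delta=\sqrt{\eta_i/p}<\delta_0$. All the $p_i(z_k)$ are then positive and equal to $p(1+O(\delta))$. Odd steps change only $a$ and even steps only $b$, so
$$\frac up=\prod_{k\text{ odd}}\frac{p_i(z_k)}{p_i(z_{k-1})}=1+O(\delta),\qquad\frac{u'}p=\prod_{k\text{ even}}\frac{p_i(z_k)}{p_i(z_{k-1})}=1+O(\delta).$$
Choose $\delta_0$ so small that $u/p=p'/u'$ lies in $[\frac12,2]$. Both indicators then equal 1, and the left side of (4.2) is
$$-p\,(1-u/p)(1-u'/p)=O(p\delta^2)=O(\eta_i).$$

Finally, $z\mapsto z_q$ is a permutation of $\Omega_t$ that interchanges $(p,u)$ and $(p',u')$. Summing (4.2) over $i$, taking expectations and dividing by 2 proves the lemma. ∎

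## 5. Proof of the theorems

**Proof of Theorem 2.3.** Part a) was proved in 3.2. For b), let $Q'$ be a $\rho$-relaxation and put $M=\operatorname{xc}(Q')+1$.

i) We first obtain a factorization, as in [17] and [4]. If $Q'$ relaxes the cut polyhedron, it contains the points $C(b)$ and satisfies the inequalities $x(P(a))\ge1/\rho$. If it relaxes the path polyhedron, it contains the points $P(a)$ and satisfies $x(C(b))\ge1/\rho$.

In either case, lift the points to a smallest extended formulation. By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the $M-1$ slacks of the formulation and the constant 1. Hence the matrix with entries $|P(a)\cap C(b)|-1/\rho$ is a sum of $M$ nonnegative matrices of rank at most one. By Lemma 3.3, dividing by 2 gives (4.1) with $\varepsilon=1/(2\rho)$.

Put $\kappa=d\,2^{-d}\ln M$. Since $n=\Theta(2^d)$, it suffices to prove that $\varepsilon=O(\kappa)$.

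ii) Choose distinct nodes $v_1,\dots,v_5$ uniformly at random, and independently a uniform node $v_0$. The $d$ blocks of $d+1$ consecutive letters in the word $v_kv_0$ form a walk from $v_k$ to $v_0$. For $J\subseteq\{1,\dots,5\}$ of even size, let $S_J$ be the set of arcs used an odd number of times in total by the walks with $k\in J$. Then $\partial S_J$ is odd exactly at the nodes $v_k$, $k\in J$.

Next choose $t$ uniformly subject to $T(t)=\{v_1,\dots,v_5\}$, and $(a,b)$ uniformly in $\Omega_t$. Put
$$t_J=t\triangle S_J,\qquad z_J=(a+hS_J,\ b).$$
Given the six nodes, $t_J$ is uniform subject to $T(t_J)=\{v_k:k\in\{1,\dots,5\}\setminus J\}$. Given $t_J$ as well, $z_J$ is uniform in $\Omega_{t_J}$.

Now condition only on the nodes $v_k$ with $k\in\{1,\dots,5\}\setminus J$, where $|J|\in\{2,4\}$. Then $t_J$ is independent of the remaining nodes, hence of $S_{J'}$ for every even $J'\subseteq J$. For a walk between two independent uniform nodes, each of its $d$ arcs is uniform in $E$. Our conditioning excludes at most three of the $2^d\ge8$ starting nodes, which at most doubles the probabilities. A given arc therefore lies in $S_{J'}$ with conditional probability at most $4d\,2^{-d}$. By Lemma 4.1,

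$$\mathbf E\,w_{t_J}(S_{J'})=O(\kappa)\qquad(J'\subseteq J). \tag{5.1}$$

iii) Put $u_i=p_i(a,b)$ and $x_{i,J}=p_i(z_J)$. Call a 2-set $J$ *present for $i$* if $x_{i,J}\ge u_i/2$, and a 4-set $J$ *present for $i$* if $x_{i,J}\ge u_i/16$. Let $n_2(i)$ and $n_4(i)$ count the present 2-sets and 4-sets.

Apply Lemma 4.2 to $t_J$, $z_J$ and $S_J$, noting that the shift by $hS_J$ takes $z_J$ back to $(a,b)$. Summing over $J$ and using (5.1), we get

$$\mathbf E\sum_iu_in_2(i)=10(3-\varepsilon)+O(\kappa),\qquad\mathbf E\sum_iu_in_4(i)=5(1-\varepsilon)+O(\kappa). \tag{5.2}$$

Moreover $\sum_iu_i=5-\varepsilon$.

iv) For disjoint 2-sets $J,J'$ put
$$y_{i,J'}=p_i(a,\ b+hS_{J'}),\qquad y_{i,J,J'}=p_i(a+hS_J,\ b+hS_{J'}).$$
Since $p_i$ is a product,
$$u_i\,y_{i,J,J'}=x_{i,J}\,y_{i,J'}. \tag{5.3}$$

The two points just used arise from $z_{J'}$ and $z_{J\cup J'}$ by adding $hS_{J'}$ to both components. This operation permutes each set $\Omega_{t'}$ and changes only coordinates in $S_{J'}$. Define, summing over all ordered pairs of disjoint 2-sets,
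$$\Delta_i=\sum_{J,J'}\Bigl(\bigl(\sqrt{y_{i,J'}}-\sqrt{x_{i,J'}}\bigr)^2+\bigl(\sqrt{y_{i,J,J'}}-\sqrt{x_{i,J\cup J'}}\bigr)^2\Bigr).$$
Lemma 4.1 and (5.1) give $\mathbf E\sum_i\Delta_i=O(\kappa)$.

Suppose that $u_i>100\Delta_i$ and that $J,J'$ are disjoint 2-sets present for $i$. Then $\sqrt{x_{i,J}}\ge0.7\sqrt{u_i}$ and $\sqrt{y_{i,J'}}\ge0.6\sqrt{u_i}$. By (5.3),
$$\sqrt{x_{i,J\cup J'}}\ge(0.42-0.1)\sqrt{u_i}\ge\tfrac14\sqrt{u_i}.$$
Thus $J\cup J'$ is present for $i$. We deduce that for such $i$,
$$n_2(i)\le4+2n_4(i). \tag{5.4}$$

This is trivial if $n_2(i)\le4$. It holds if $n_2(i)=5$, because pairwise intersecting edges of $K_5$ form a star or a triangle and so number at most four. For $n_2(i)\ge6$, note that $K_5$ has 15 pairs of disjoint edges, that each edge lies in three of them, and that each 4-set contains three. At least $15-3(10-n_2(i))$ of these pairs consist of present edges. Hence $n_4(i)\ge n_2(i)-5$, which implies (5.4).

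v) Since always $n_2(i)\le10$, every index $i$ satisfies
$$u_in_2(i)\le4u_i+2u_in_4(i)+1000\Delta_i.$$
Summing over $i$, taking expectations and using (5.2), we obtain
$$10(3-\varepsilon)\le4(5-\varepsilon)+10(1-\varepsilon)+O(\kappa).$$
That is, $4\varepsilon\le O(\kappa)$, as required. ∎

**Proof of Theorem 2.5.** Gröflin [9, proof of Lemma 4.1] constructs a digraph when no element occurs with both signs. We extend his construction to all modular families and to the right-hand side.

i) Let $i\ne j$ lie in $sf(a)\cap sf(b)$, with $f_i(a)=f_i(b)$. By (2.3), $i$ lies in the supports of both $ajb$ and $bja$. Applying (2.1) to both, we find that

$$i\text{ and }j\text{ occur in the same order in }a\text{ and in }b. \tag{5.5}$$

In particular, the vector $f(a)$ determines its order. Write each vector as a *word* whose letters are its signed elements, preceded by a symbol $\mathsf s$ and followed by a symbol $\mathsf t$. For a word $W$, let $r(W)$ be the least $r(a)$ among the indices with this word. If $XjX'$ is a word, call $X$ a *head* and $X'$ a *tail* of $j$. For each letter $j$ that occurs, fix a shortest head $H_j$ and a shortest tail $Z_j$. Let $Z_{\mathsf t}$ be empty.

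ii) Let $XjX'$ and $YjY'$ be words sharing the signed letter $j$, represented by indices $a,b$ of least value. By (5.5), no element occurs, with any signs, before $j$ in one word and after $j$ in the other.

For an element $i$ occurring before $j$, (2.2) and (2.3) give
$$f_i(ajb)\in\{0,f_i(a)\},\qquad f_i(bja)\in\{0,f_i(b)\},$$
and $f_i(ajb)=f_i(a)$ holds if and only if $f_i(bja)=f_i(b)$. For elements after $j$ the same is true with $f_i(a)$ and $f_i(b)$ interchanged. By (2.3), both switches contain the letter $j$, and neither contains a new element.

Using (5.5) again, the switches are words $X_1jY'_1$ and $Y_1jX'_1$, where the subscript indicates a subsequence. Here $X_1=X$ if and only if $Y_1=Y$, and likewise for the tails.

Suppose now that one of the two heads is $H_j$ and one of the two tails is $Z_j$. By minimality no letter is lost. So $XjY'$ and $YjX'$ are words, and
$$r(XjY')+r(YjX')\le r(XjX')+r(YjY').$$
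Switching back gives equality.

This shows first that $H_jjZ_j$ is a word, and then that $XjZ_j$ and $H_jjY'$ are words for every head $X$ and tail $Y'$ of $j$. Switching these last two, we conclude that $XjY'$ is always a word, and that
$$r(XjY')=r(XjZ_j)+r(H_jjY')-r(H_jjZ_j). \tag{5.6}$$

iii) Take as nodes the symbols occurring in words, and draw an arc $(j,k)$ whenever $k$ immediately follows $j$ in some word. By ii), $kZ_k$ is then a tail of $j$. Define the lengths
$$\ell(\mathsf s,k)=r(\mathsf s\,kZ_k),\qquad\ell(j,k)=r(H_jjkZ_k)-r(H_jjZ_j)\quad(j\ne\mathsf s).$$

By (5.6) and induction, for every walk $W$ from $\mathsf s$ to a node $k\ne\mathsf s$, the sequence $WZ_k$ is a word and $r(WZ_k)=\ell(W)$. Such a walk repeats no element, and every node is reachable from $\mathsf s$, so the digraph is acyclic. Its $\mathsf s$–$\mathsf t$ paths are exactly the words, and they have the required lengths.

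iv) For a letter $k$, let $x_k$ be the corresponding component of $x$, taken with the sign of $k$, and put $x_{\mathsf t}=0$. The inequalities $f(a)x\le r(a)$ say that no $\mathsf s$–$\mathsf t$ path is negative for the lengths $\ell(j,k)-x_k$. This holds if and only if there are potentials $\pi$ with
$$\pi_{\mathsf s}=0,\qquad\pi_{\mathsf t}\ge0,\qquad\pi_k\le\pi_j+\ell(j,k)-x_k\quad\text{for all arcs }(j,k).$$
Together with the bounds on $x$, these are $O(n^2)$ inequalities. ∎

**Remark 5.1.** We do not know whether the factor $\log n$ in Theorem 2.3 can be removed, nor whether the semidefinite bound of Proposition 3.5 is attained by an explicit abstract network.
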